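\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lte}{\ell_{2\mathrm{e}}}
\newcommand{\Lte}{L_{2\mathrm{e}}}
\newcommand{\gnet}{\gamma_{\mathrm{net}}}
\newcommand{\gcert}{\gamma_{\mathrm{cert}}}

\title{Trajectory-Dependent Multipliers Are Necessary and Sufficient for Uniform Robust Boundedness over Sector Classes Closed under Interconnection}
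\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cyrus and Lessard characterized the nonlinear relations that have a uniformly bounded closed-loop gain against all uncertainties in a conic sector. Their converse does not cover uncertainty that is known to be causal, time-invariant, or memoryless. We extend their theorem, for indefinite sectors on arbitrary semi-inner product spaces, to every class of incrementally sector-bounded systems that is closed under static, passive, reciprocal interconnection. For such a class, an arbitrary relation has a uniformly bounded closed-loop gain if and only if each of its trajectories is separated from the class by a multiplier, with a uniform margin. The closure assumption cannot be weakened, and in general the multiplier must depend on the trajectory. The best gain certified by one fixed multiplier equals the worst gain over networks of copies of the plant. We deduce explicit necessary and sufficient conditions for causal uncertainty and, in discrete time, for memoryless, linear time-invariant, and scalar slope-restricted uncertainty.
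\end{abstract}

\section{Introduction}

Since the work of Zames~\cite{zames}, a standard way to prove that a feedback loop is stable has been to place its two components on opposite sides of a quadratic inequality. The loop consists of a known system $G$ and an uncertain system $\Phi$:
\begin{subequations}\label{loop}
\begin{align}
e_1&=u_1+y_2,\label{1a}\\
y_2&=\Phi e_2,\label{1b}\\
e_2&=u_2+y_1,\label{1c}\\
y_1&=Ge_1.\label{1d}
\end{align}
\end{subequations}
We call it \emph{robustly bounded} if $\norm y\le\gamma\norm u$ for all solutions, with one constant $\gamma$ for all admissible $\Phi$.

Cyrus and Lessard~\cite{CL} showed that this method loses nothing when $\Phi$ ranges over all relations, or all linear relations, in a conic sector. The loop is then robustly bounded exactly when $G$ lies strictly in the complementary sector. Their $G$ is an arbitrary relation on a semi-inner product space.

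Usually more is known about $\Phi$. It is causal, and it may also be time-invariant or static. The sector condition is then no longer necessary, and one improves it with \emph{multipliers}. Both issues are raised in~\cite{CL}: the worst-case $\Phi$ built there need not be causal, and the authors ask whether their algebraic framework extends to multiplier theory. We show that it does, and we determine the uncertainty classes for which the resulting condition is exact.

\paragraph{Main contribution:}
Theorem~\ref{thm:main} in Section~\ref{sec:sips} concerns classes of systems that satisfy an indefinite sector constraint incrementally and that contain the center of the sector. It shows that trajectory-dependent multipliers characterize robust boundedness for every relation $G$ \emph{if and only if} the class is closed under interconnection (Definition~\ref{def:closed}). Its constants do not depend on $G$, the class, or the space. Taking an unstructured class recovers Theorems~1 and~2 of~\cite{CL} for indefinite sectors. Theorem~\ref{thm:net} identifies, for a closed class, the exact gain certified by one fixed multiplier.

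Section~\ref{sec:ext} applies Theorem~\ref{thm:main} to time-domain signals. The converses obtained there use only causal $\Phi$, and they require no linearity, time-invariance, continuity, or fading memory of $G$.

\subsection{Related work}

Table~\ref{tab:lit} compares our results with the closest converse theorems.

\begin{table}[t]
\centering\footnotesize
\caption{Necessary and sufficient conditions. The last column says whether robustness is required of $G$ alone or of interconnections of several copies of $G$.}\label{tab:lit}
\smallskip
\begin{tabular}{lllll}
\toprule
Reference & $G$ & Uncertainty & Certificate & Copies\\
\midrule
Khong, van der Schaft~\cite{KvdS} & linear & passive or gain-bounded & sector & one\\
Khong, Kao~\cite{KK} & LTI & LTI, given IQC & reverse IQC & one\\
Shamma~\cite{shamma} & fading memory & causal, gain-bounded & asymptotic gain & one\\
Chen, Chen, Freeman~\cite{CCF} & nonlinear & gain-bounded & conditional gain & one\\
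Bercovici et al.~\cite{BFKT} & matrix & block-structured & scaling & many\\
Kharitenko, Scherer~\cite{KS} & LTI & slope-restricted & multiplier & many\\
Cyrus, Lessard~\cite{CL} & any relation & unstructured sector & sector & one\\
\midrule
Theorem~\ref{thm:main} & any relation & any closed class & multiplier per trajectory & one\\
Theorem~\ref{thm:net} & any relation & any closed class & multiplier, exact gain & many\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Sufficient results.}
Multipliers~\cite{ZF,WB} and integral quadratic constraints (IQCs)~\cite{MR} turn information about $\Phi$ into additional quadratic inequalities. Our sufficiency proof is the usual one. Such inequalities are preserved by electrical interconnection, which is a form of Tellegen's theorem~\cite{PSD}. Lemma~\ref{lem:interp} below can be read as a quantitative converse to that fact.

\paragraph{Necessary and sufficient results.}
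Most converses assume that $G$ is linear, and often linear time-invariant (LTI)~\cite{KvdS,KK,ringh}. For nonlinear $G$, Shamma~\cite{shamma} proved a small-gain converse under fading memory. Chen, Chen, and Freeman~\cite{CCF} obtained an exact small-gain condition for general nonlinear systems by weakening the notion of gain. Theirs is the closest precedent for Theorem~\ref{thm:ext}(a).

A fixed multiplier can be conservative even for LTI plants: Kharitenko~\cite{khar} recently showed this for the O'Shea--Zames--Falb test. Exactness after passing to copies of the plant is known for the structured singular value~\cite{BFKT} and for discrete-time LTI plants with slope-restricted nonlinearities~\cite{KS}. Theorem~\ref{thm:net} extends this lifting idea to arbitrary relations and closed classes.

Our main tool is an approximate interpolation lemma. Exact interpolation conditions for causal linear contractions are classical~\cite{poolla}, and~\cite[Lem.~7]{KS} is an approximate version for slope-restricted maps. Our proof adapts the cone separation and ``lurking isometry'' arguments of operator theory~\cite{AM}. The proof of Lemma~\ref{lem:series} borrows a construction from quantum algorithms~\cite[Thm.~3.2]{BJY}.

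\subsection{Notation}

\paragraph{Semi-inner products.}
$\V$ is a vector space over $\F\in\{\R,\mathbb C\}$ with a semi-inner product $\ip\cdot\cdot$ and seminorm $\norm\cdot$. It need not be complete. Sesquilinear forms are linear in the second argument. Every form $H$ on $\V$, including $\ip\cdot\cdot$, is extended to tuples $v,w\in\V^n$ by $H(v,w)=\sum_jH(v_j,w_j)$. A scalar matrix $A$ acts on tuples by matrix multiplication, and $\norm{Av}\le\norm A\norm v$, where $\norm A$ is the spectral norm. A $2\times2$ matrix acts blockwise on $\V^n\times\V^n$.

\paragraph{Relations.}
A relation on $\V^n$ is a set $G\subseteq\V^n\times\V^n$, and $\eta=G\xi$ means $(\xi,\eta)\in G$. We put $G^{-1}=\{(\eta,\xi):(\xi,\eta)\in G\}$. A \emph{$G$-signal} is a triple $(u,y,e)$ satisfying \eqref{1a}, \eqref{1c}, and \eqref{1d}, where $u=(u_1,u_2)$ and similarly for $y$ and $e$. It is determined by the two points
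\[
z=(y_1,e_1)\in G^{-1},\qquad z'=(e_2,y_2)\in\V^n\times\V^n,
\]
which can be chosen independently. It solves \eqref{loop} exactly when $z'\in\Phi$. Since $z'-z=(u_2,-u_1)$ and $y=z-(0,u_1)$,
\begin{equation}\label{basic}
\norm u=\norm{z'-z},\qquad \bigl|\norm y-\norm z\bigr|\le\norm u .
\end{equation}

\section{Results for semi-inner product spaces}\label{sec:sips}

Fix an indefinite matrix $M=M^*\in\F^{2\times2}$ and a factorization $M=P^*\diag(1,-1)P$ with $P$ invertible. In the coordinates $(a,b)=Pz$, the sector constraint $\ip z{Mz}\ge0$ reads $\norm b\le\norm a$. We describe the uncertainty in these coordinates, for all numbers of channels at once.

\begin{defn}[uncertainty class]
An \emph{uncertainty class} is a sequence $\B=(\B_n)_{n\ge1}$, where $\B_n$ is a set of maps $\Delta:\V^n\to\V^n$ that includes the zero map and whose members satisfy $\Delta0=0$ and $\norm{\Delta a-\Delta\tilde a}\le\norm{a-\tilde a}$. Each $\Delta\in\B_n$ defines the relation
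\[
\Phi_\Delta=\{P^{-1}(a,\Delta a):a\in\V^n\}.
\]
\end{defn}

The maps $\Delta$ may be nonlinear. For $a,b\in\V^n$, define the \emph{interpolation error}
\[
d(a,b)=\inf_{\Delta\in\B_n}\norm{b-\Delta a}.
\]
Because the maps are nonexpansive,
\begin{equation}\label{lip}
|d(a,b)-d(\tilde a,\tilde b)|\le\norm{a-\tilde a}+\norm{b-\tilde b}\le\sqrt2\,\norm{(a,b)-(\tilde a,\tilde b)} .
\end{equation}

\begin{defn}[multiplier]
A \emph{multiplier} for $\B$ is a sesquilinear form $H$ on $\V$ such that $|H(v,w)|\le\norm v\norm w$ for all $v,w\in\V$ and
\[
\re H(a+\Delta a,\,a-\Delta a)\ge0\quad\text{for all }k\ge1,\ \Delta\in\B_k,\ a\in\V^k .
\]
The set of multipliers is $\HH$. For $(a,b)=Pz$ we write $\sigma_H(z)=\re H(a+b,a-b)$.
\end{defn}

Thus $\sigma_H\ge0$ on every $\Phi_\Delta$. For the passivity sector, with $P=\frac12\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$, this is the classical multiplier inequality $\re H(e_2,y_2)\ge0$. The semi-inner product itself is always a multiplier, and it gives $\sigma_H(z)=\ip z{Mz}$.

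\begin{defn}[closure under interconnection]\label{def:closed}
A \emph{bank} is a pair of tuples $(a',b')$ obtained by concatenating finitely many (possibly zero) pairs $(tx,t\Delta x)$, each with its own $k\ge1$, $\Delta\in\B_k$, $x\in\V^k$, and $t>0$. We call $(a,b)\in\V^n\times\V^n$ a \emph{network pair} if
\begin{equation}\label{network}
\begin{bmatrix}b\\a'\end{bmatrix}=R\begin{bmatrix}a\\b'\end{bmatrix}
\end{equation}
for some bank $(a',b')$ and some scalar matrix $R=R^*$ with $\norm R\le1$. The class $\B$ is \emph{closed} if $d(a,b)=0$ for every network pair, for every $n$.
\end{defn}

In circuit terms, a real $R$ is the scattering matrix of a network of resistors and ideal transformers. A class is closed if wiring rescaled members through such a network produces only trajectories that a single member can approximate. Lemma~\ref{lem:series} gives a simple test for this property.

\begin{thm}\label{thm:main}
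Let $M$ be indefinite, let $\B$ be an uncertainty class on a semi-inner product space $\V$, and let $G$ be any relation on $\V^n$. Consider these statements.
\begin{enumerate}[(i)]
\item There is an $\varepsilon>0$ such that for each $z\in G^{-1}$, some $H\in\HH$ satisfies
\begin{equation}\label{sep}
\sigma_H(z)\le-\varepsilon\norm z^2 .
\end{equation}
\item There is a $\gamma>0$ such that $\norm y\le\gamma\norm u$ for every $G$-signal that satisfies $\sigma_H(e_2,y_2)\ge0$ for all $H\in\HH$.
\item There is a $\gamma>0$ such that $\norm y\le\gamma\norm u$ for every $\Delta\in\B_n$ and every solution of \eqref{loop} with $\Phi=\Phi_\Delta$.
\end{enumerate}
They are related as follows.
\begin{itemize}
\item Sufficiency: (i)$\implies$(ii)$\implies$(iii), with $\gamma=2+2\norm P^2/\varepsilon$.
\item Necessity: if $\B$ is closed, then (iii)$\implies$(i), with $\varepsilon=(1+\gamma)^{-2}\norm{P^{-1}}^{-2}$.
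\item Sharpness: if $\B$ is not closed, then for some $n$ and some $G$, (iii) holds while (i) and (ii) fail.
\end{itemize}
\end{thm}

The implication (iii)$\implies$(ii) is the multiplier version of what~\cite{CL} calls interpolability. By Theorem~\ref{thm:main}, it holds for all $n$ and $G$ exactly when the class is closed.

\begin{rem}
For a closed class, the relations $\Phi_\Delta$ in (iii) can be replaced by any larger family on which $\sigma_H\ge0$ for all $H\in\HH$, since the resulting statement lies between (ii) and (iii). The added relations need no incremental bound.
\end{rem}

\begin{rem}
The sufficiency and necessity proofs use only that $P$ is a bounded linear bijection of $\V^n\times\V^n$ with bounded inverse. They therefore also apply to dynamic sectors that have such a factorization.
\end{rem}

\subsection{Proof of sufficiency for Theorem~\ref{thm:main}}

Take a $G$-signal as in (ii), and choose $H$ satisfying \eqref{sep} for its point $z$. Put $(a,b)=Pz$, $v=a+b$, and $w=a-b$, so that $\norm v^2+\norm w^2=2\norm{Pz}^2$. Define $\tilde v,\tilde w$ from $z'-z$ in the same way. By Cauchy--Schwarz and \eqref{basic},
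\[
\varepsilon\norm z^2\le\sigma_H(z')-\sigma_H(z)
\le\norm{\tilde v}\norm w+\norm v\norm{\tilde w}+\norm{\tilde v}\norm{\tilde w}
\le\norm P^2\bigl(2\norm z\norm u+\norm u^2\bigr).
\]
With $\mu=\norm P^2/\varepsilon$, this gives $\norm z\le(\mu+\sqrt{\mu^2+\mu})\norm u\le(2\mu+1)\norm u$. Now \eqref{basic} yields (ii). Statement (iii) follows because $\sigma_H\ge0$ on each $\Phi_\Delta$.\qed

\subsection{Necessity of graph separation in Theorem~\ref{thm:main}}\label{sec:nec}

Robust boundedness keeps $G^{-1}$ away from every $\Phi_\Delta$. The following lemma converts this distance into a violated multiplier inequality, with no dependence on dimension.

\begin{lem}[approximate interpolation]\label{lem:interp}
Let $\B$ be closed. For all $n$ and all $a,b\in\V^n$, there is an $H\in\HH$ with
\[
\re H(a+b,a-b)\le-d(a,b)^2 .
\]
\end{lem}
\begin{proof}
The proof is in Appendix~\ref{app:interp}.
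\end{proof}

Assume (iii). Let $z\in G^{-1}$ and $(a,b)=Pz$. For any $\Delta\in\B_n$, the points $z$ and $z'=P^{-1}(a,\Delta a)$ define a solution of \eqref{loop} with $\Phi=\Phi_\Delta$. By \eqref{basic}, $\norm z\le(1+\gamma)\norm u$ and $\norm u\le\norm{P^{-1}}\norm{b-\Delta a}$. Taking the infimum over $\Delta$,
\begin{equation}\label{far}
\norm z\le(1+\gamma)\norm{P^{-1}}\,d(a,b).
\end{equation}
Lemma~\ref{lem:interp} now gives \eqref{sep} with the stated $\varepsilon$.\qed

\subsection{Necessity of closure in Theorem~\ref{thm:main}}

Multipliers cannot distinguish a class from the networks built out of it.

\begin{lem}[Tellegen inequality]\label{lem:tellegen}
For any uncertainty class, every network pair $(a,b)$ satisfies $\re H(a+b,a-b)\ge0$ for all $H\in\HH$.
\end{lem}
\begin{proof}
In \eqref{network}, put $x=(a,b')$ and write $R=U^*\diag(\lambda_j)U$ with $U$ unitary. Applying $U$ to both arguments does not change $H$, so
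\[
H(a+b,a-b)-H(a'+b',a'-b')=H(x+Rx,x-Rx)=\sum_j(1-\lambda_j^2)\,H\bigl((Ux)_j,(Ux)_j\bigr).
\]
The right side has nonnegative real part, because $|\lambda_j|\le1$ and $0\in\B_1$. So does $H(a'+b',a'-b')$, because $(a',b')$ is a bank.
\end{proof}

Suppose that $\B$ is not closed, and take a network pair with $d(a,b)>0$. Let $G^{-1}$ consist of the single point $z=P^{-1}(a,b)$. We have $\norm z>0$, since $d(a,b)\le\norm b$. By Lemma~\ref{lem:tellegen}, the $G$-signal with $z'=z$ satisfies all multiplier inequalities. It has $u=0$ and $y=z$, so (ii) fails, and hence so does (i).

On the other hand, any solution with $\Phi=\Phi_\Delta$ has $d(Pz')=0$. By \eqref{lip}, $d(a,b)\le\sqrt2\norm P\norm u$. Therefore
\[
\norm y\le\norm u+\norm z\le\Bigl(1+\frac{\sqrt2\,\norm P\norm z}{d(a,b)}\Bigr)\norm u ,
\]
and (iii) holds. This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Recognizing closed classes}

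Closure can often be verified without solving any feedback equation.

\begin{lem}[series--parallel test]\label{lem:series}
For $k,l\ge1$, let $\B_{k,l}$ be a set of nonexpansive maps $\V^l\to\V^k$ that send $0$ to $0$. Suppose that this family contains all scalar matrices of norm at most one and is stable under composition, direct sums, and the rescalings $\Delta\mapsto t\Delta(\cdot/t)$, $t>0$. Then the class $\B_n=\B_{n,n}$ is closed. Its multipliers are the semi-inner products $H$ whose seminorms satisfy
\[
\norm v_H\le\norm v\quad\text{and}\quad\norm{\Delta a}_H\le\norm a_H
\qquad(v\in\V,\ k\ge1,\ \Delta\in\B_k,\ a\in\V^k).
\]
For these, $\sigma_H(z)=H(z,Mz)$.
\end{lem}
\begin{proof}
The proof is in Appendix~\ref{app:series}.
\end{proof}

These operations preserve linearity, causality, time-invariance, memorylessness, periodicity with a given period, and block structure with respect to a decomposition of $\V$. The nonexpansive maps fixing $0$ that have any prescribed combination of these properties therefore form a closed class.

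\begin{rem}[the unstructured case]
Let $\B$ consist of all linear contractions. For unit vectors $x,x'$, the map $\ip x\cdot x'$ lies in $\B_1$ and sends $x$ to $x'$. Hence $\HH=\{c\ip\cdot\cdot:0\le c\le1\}$. Statement (i) becomes $\ip z{Nz}\ge0$ on $G^{-1}$, with $N=-M-\varepsilon I$. Since each $\Phi_\Delta$ is a linear relation in the sector, we recover~\cite[Thms.~1 and~2]{CL} for indefinite $M$.
\end{rem}

\subsection{Fixed multipliers and exact gains}

In the unstructured case, one multiplier serves all trajectories. This fails for some $G$ as soon as a second multiplier is available.

\begin{prop}\label{prop:two}
Suppose some $H\in\HH$ is not a real multiple of $\ip\cdot\cdot$. Then for some $n$ there is a two-point relation on $\V^n$ that satisfies (i), but not with the same multiplier at both points.
\end{prop}
\begin{proof}
As $v,w$ range over tuples of equal length, the points $(\re\ip vw,\re H(v,w))$ form a subspace of $\R^2$. The first coordinate is not identically zero, since otherwise $H=0$. The subspace is not a line, since a sesquilinear form is determined by its real part. So we can choose $v,w$ giving the point $(1,-1)$.

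Let $G^{-1}=\{z_+,z_-\}$, where $Pz_\pm=\frac12(v\pm w,\,v\mp w)$. Then $\sigma_H(z_+)=-1$ and $\ip{z_-}{Mz_-}=-1$, so (i) holds. However, $\sigma_{H'}(z_+)+\sigma_{H'}(z_-)=0$ for every $H'\in\HH$, while $\norm{z_\pm}>0$.
\end{proof}

A fixed multiplier certifies a stronger property. Let $G^{\oplus N}$ be the relation on $\V^{nN}$ made of $N$ uncoupled copies of $G$; a member of $\B_{nN}$ may couple them. Let $\gamma_*(G)$ be the infimum of the gains $\gamma$ that are valid in (iii), and put
\[
\gnet(G)=\sup_{N\ge1}\gamma_*(G^{\oplus N}).
\]
Let $\gcert(G)$ be the infimum of those $\gamma>0$ for which some $H\in\HH$ and $\lambda>0$ satisfy
\begin{equation}\label{cert}
\norm y^2-\gamma^2\norm u^2+\lambda\sigma_H(e_2,y_2)\le0\quad\text{for all $G$-signals.}
\end{equation}
An empty infimum is $+\infty$.

\begin{thm}\label{thm:net}
If $M$ is indefinite and $\B$ is closed, then $\gnet(G)=\gcert(G)$ for every relation $G$. This value is finite if and only if (i) holds with one $H$ for all $z\in G^{-1}$.
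\end{thm}

Choosing the certificate \eqref{cert} separately for each trajectory determines the gain of the original loop, up to constants that depend only on $P$.

\begin{cor}\label{cor:gain}
Under the same assumptions, every nonempty $G$ satisfies
\[
\gamma_*(G)\le\sup_{g\in G}\gcert(\{g\})\le1+\sqrt2\,\norm P\norm{P^{-1}}\bigl(1+\gamma_*(G)\bigr).
\]
\end{cor}

Both results are proved in Appendix~\ref{app:net}.

\section{Specialization to extended spaces}\label{sec:ext}

Now let $\F=\R$. Write $\lte$ for the real sequences indexed by $t\ge0$, and $\Lte$ for the locally square-integrable functions on $[0,\infty)$. Let $\ip\cdot\cdot_T$ be the inner product over the times $0\le t\le T$, and put $s_T(z)=\ip z{Mz}_T$. An operator $\Phi$ is \emph{in the sector} if $s_T(\xi,\Phi\xi)\ge0$ for all $\xi$ and $T$.

\paragraph{Well-posedness.}
As in~\cite{CL}, we bound all solutions of \eqref{loop} without assuming that solutions exist. If $G$ is a strictly causal discrete-time operator, every loop below has a unique solution.

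\paragraph{Causality.}
Causality is built into the class $\B$, so every $\Phi$ used in the converse is causal. We assume $M_{22}\le0$ so that these can be taken to be operators. This includes passivity, gain bounds, and the intervals of the circle criterion.

\paragraph{Stability.}
We call $G$ \emph{uniformly stable} against a set of operators if one $\gamma$ gives $\norm y_T\le\gamma\norm u_T$ for all $T$, all $\Phi$ in the set, and all solutions of \eqref{loop}. We can apply Theorem~\ref{thm:main} one horizon at a time, because its constants do not depend on $T$.

\medskip
A square matrix is \emph{doubly hyperdominant} if its off-diagonal entries are nonpositive and its row and column sums are nonnegative.

\begin{thm}\label{thm:ext}
Let $M$ be indefinite with $M_{22}\le0$, and let $G$ be any relation on $\lte^n$. In each case below, $G$ is uniformly stable against the given set if and only if there is an $\varepsilon>0$ such that
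\begin{equation}\label{margin}
m_T(z)\ge\varepsilon\norm z_T^2\quad\text{for all $T\ge0$ and all }z=(\eta,\xi)\in G^{-1}.
\end{equation}
\begin{enumerate}[(a)]
\item For all causal operators in the sector, or only the linear ones,
\[
m_T(z)=\max_{0\le t\le T}\bigl(-s_t(z)\bigr).
\]
This case also holds for relations on $\Lte^n$.
\item For all time-varying matrix gains $(\Phi\xi)(t)=K(t)\xi(t)$ in the sector,
\[
m_T(z)=\sum_{t=0}^T\max\bigl\{0,\,-z(t)^{\mathsf T}(M\otimes I_n)z(t)\bigr\}.
\]
\item For all causal LTI operators in the sector,
\[
m_T(z)=\max_h\Bigl(-\sum_js_T(h_j*z)\Bigr),
\]
where $h$ ranges over finite families of scalar causal filters with $\sum_j\norm{h_j*v}_T^2\le\norm v_T^2$ for all $v\in\lte$.
\item For $n=1$ and all static nonlinearities $\phi:\R\to\R$ with $\phi(0)=0$ and slopes in $[\alpha,\beta]$, where $-\infty<\alpha<\beta<\infty$,
\[
m_T(z)=\max_H\Bigl(-\sum_{s,t=0}^TH_{st}\,\bigl(\beta\eta(s)-\xi(s)\bigr)\bigl(\xi(t)-\alpha\eta(t)\bigr)\Bigr),
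\]
where $H$ ranges over doubly hyperdominant matrices with $\norm H\le1$.
\end{enumerate}
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{app:ext}.
\end{proof}

The multiplier families appearing here are familiar; for instance, those in (d) go back to~\cite{WB}. The content of Theorem~\ref{thm:ext} is that they are necessary, with a margin independent of the horizon, for an arbitrary $G$. Case (d) is consistent with~\cite{khar}, because $H$ may depend on $z$ and $T$.

The classical condition is $-s_T(z)\ge\varepsilon\norm z_T^2$. By case (a), the exact effect of causality is to replace $-s_T$ by its running maximum. To see the difference, take $M=\diag(1,-1)$, $(G\xi)(1)=10\,\xi(0)$, and $(G\xi)(t)=0$ for $t\ne1$. This system has gain $10$ and fails the small-gain test. Yet $m_0(z)=\norm z_0^2$, and for $T\ge1$,
\[
101\,m_T(z)\ge-100\,s_0(z)-s_T(z)=\norm\xi_T^2\ge\tfrac1{101}\norm z_T^2 .
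\]
So $G$ is uniformly stable against all causal operators of gain at most one.

\section{Conclusion}

For indefinite sectors, the theorem of Cyrus and Lessard is the unstructured case of a general result: trajectory-dependent multipliers characterize robust boundedness of all relations precisely when the uncertainty class is closed under interconnection. A fixed multiplier then characterizes robust boundedness of networks of copies, and gives their exact gain.

Our converses, like theirs, require a gain that is uniform over the uncertainty, with disturbances at both loop inputs. The general proof uses the Hahn--Banach theorem and gives no algorithm for checking (i). Finding tractable tests of \eqref{margin} for particular families of plants is a natural next step.

\appendix
\section{Proofs for semi-inner product spaces}

\subsection{Proof of Lemma~\ref{lem:interp}}\label{app:interp}

\paragraph{Discarding channels.}
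We first show that, for $E\in\F^{k\times n}$ with $E^*E=I$, $c\in\V^k$, and $t>0$,
\begin{equation}\label{compress}
d(a,E^*c)\le t^{-1}d(tEa,tc).
\end{equation}
Let $\Delta\in\B_k$ and $b'=t^{-1}\Delta(tEa)$. Then $(Ea,b')$ is a bank, and the choice $R=\left[\begin{smallmatrix}0&E^*\\E&0\end{smallmatrix}\right]$ shows that $(a,E^*b')$ is a network pair. So $d(a,E^*b')=0$, and \eqref{lip} gives $d(a,E^*c)\le\norm{c-b'}$. Taking the infimum over $\Delta$ proves \eqref{compress}.

\paragraph{A sublinear functional.}
Let $\V'$ be the algebraic dual of $\V$. For tuples $r,s$ of equal length, define a function on $\V'\times\V'$ by
\[
[r,s](f,g)=\sum_j\overline{f(r_j)}\,g(s_j).
\]
These functions form a vector space $\mathcal T$ over $\F$, with addition given by concatenation of tuples. Let
\[
\mathcal K=\{[a'+b',a'-b']:(a',b')\text{ is a bank}\}.
\]
Banks can be concatenated and multiplied by positive numbers, so $\mathcal K$ is a convex cone containing $0$. For $Z\in\mathcal T$, put
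\[
p(Z)=\inf\bigl\{\tfrac12(\norm r^2+\norm s^2):[r,s]-Z\in\mathcal K\bigr\}.
\]
This is finite and nonnegative, and it vanishes on $-\mathcal K$. Concatenating tuples shows that $p$ is subadditive. Multiplying $r$ and $s$ by $\sqrt t$ shows that $p(tZ)=tp(Z)$ for $t>0$.

\paragraph{The multiplier.}
Put $v=a+b$, $w=a-b$, and $Z_0=-[v,w]$. By the Hahn--Banach theorem, there is a real-linear functional $L\le p$ on $\mathcal T$ with $L(Z_0)=p(Z_0)$. Write $L=\re\Lambda$ with $\Lambda$ linear over $\F$, and define the sesquilinear form $H(x,x')=\Lambda([x,x'])$ on $\V$.

We have $\re H(x,x')\le\frac12(\norm x^2+\norm{x'}^2)$. Replacing $(x,x')$ by $(tx,\omega x'/t)$, and optimizing over $t>0$ and $|\omega|=1$, gives $|H(x,x')|\le\norm x\norm{x'}$. Also $L\ge0$ on $\mathcal K$, because $p$ vanishes on $-\mathcal K$. Hence $H\in\HH$ and $\re H(v,w)=-p(Z_0)$. It remains to show that $p(Z_0)\ge d(a,b)^2$.

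\paragraph{The network.}
Take any $r,s$ that are feasible for $p(Z_0)$. Then $[v,w]+[r,s]=[a'+b',a'-b']$ for some bank $(a',b')$. In other words, $[\mathbf v,\mathbf w]=0$ for the tuples
\[
\mathbf v=(v,\ r,\ a'+b'),\qquad\mathbf w=(w,\ s,\ b'-a').
\]
Let $q$ be their common length. Applying functionals entrywise, define the subspace $W=\{f(\mathbf v):f\in\V'\}\subseteq\F^q$. The identity $[\mathbf v,\mathbf w]=0$ says that $g(\mathbf w)\in W^\perp$ for every $g\in\V'$.

Let $R$ be the Hermitian unitary matrix equal to $I$ on $W$ and to $-I$ on $W^\perp$. Since $\V'$ separates the points of $\V$, we get $R\mathbf v=\mathbf v$ and $R\mathbf w=-\mathbf w$. Thus $R$ maps $\frac12(\mathbf v+\mathbf w)$ to $\frac12(\mathbf v-\mathbf w)$. With $\rho=\frac12(r+s)$ and $\tau=\frac12(r-s)$, this reads
\[
R\,(a,\rho,b')=(b,\tau,a').
\]
So $\bigl((a,\rho),(b,\tau)\bigr)$ is a network pair, and its interpolation error is zero. Apply \eqref{compress} with $Ea=(a,0)$ and $t=1$, and then \eqref{lip}:
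\[
d(a,b)\le d\bigl((a,0),(b,\tau)\bigr)\le\norm\rho .
\]
Finally, $\norm\rho^2\le\frac12(\norm r^2+\norm s^2)$. Taking the infimum over $r,s$ gives $d(a,b)^2\le p(Z_0)$.\qed

\subsection{Proof of Lemma~\ref{lem:series}}\label{app:series}

Suppose \eqref{network} holds. If the bank is empty, then $b=Ra$ and $R\in\B_n$. Otherwise, rescalings and direct sums give a single member $\Delta$ of the family with $b'=\Delta a'$. The map $\Gamma=R\circ(I\oplus\Delta)$ belongs to the family and satisfies $\Gamma(a,a')=(b,a')$.

Since $a'$ is returned unchanged, it can be reused, as in~\cite[Thm.~3.2]{BJY}. Take $N$ blocks of length $n$, followed by one block of the length of $a'$. For $j=1,\dots,N$ in turn, apply $\Gamma$ to the $j$th block and the last block. Permutations belong to the family, so this defines a member that sends $(a,\dots,a,a')$ to $(b,\dots,b,a')$.

Let $E$ be the isometry $x\mapsto N^{-1/2}(x,\dots,x)$. Rescaling by $N^{-1/2}$ gives a member $\Gamma_N$ with
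\[
\Gamma_N(Ea,\,N^{-1/2}a')=(Eb,\,N^{-1/2}a').
\]
The map $\Delta_Nx=\begin{bmatrix}E^*&0\end{bmatrix}\Gamma_N(Ex,0)$ lies in $\B_n$. Since $\Gamma_N$ is nonexpansive, $\norm{b-\Delta_Na}\le N^{-1/2}\norm{a'}$. Letting $N\to\infty$ shows that the class is closed.

Now let $H\in\HH$ and $x,x'\in\V$. For the rotation $\Delta(a_1,a_2)=(-a_2,a_1)$ and $a=\frac12(x+x',\,x'-x)$, we have $a+\Delta a=(x,x')$ and $a-\Delta a=(x',-x)$. Hence $\re H(x,x')\ge\re H(x',x)$. Exchanging $x$ and $x'$ gives equality, so $H$ is Hermitian. The zero map shows that $H$ is positive semidefinite.

For any semi-inner product $H$, we have $\re H(a+b,a-b)=\norm a_H^2-\norm b_H^2$. Moreover, the bound $|H(v,w)|\le\norm v\norm w$ is equivalent to $\norm\cdot_H\le\norm\cdot$. The description of $\HH$ and the formula for $\sigma_H$ follow.\qed

\subsection{Proofs of Theorem~\ref{thm:net} and Corollary~\ref{cor:gain}}\label{app:net}

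A $G^{\oplus N}$-signal is a list of $N$ $G$-signals. Summing \eqref{cert} over the list, and using $\sigma_H\ge0$ on $\Phi_\Delta$, gives $\gnet\le\gcert$.

For the reverse inequality, let $\gnet<\gamma_0<\gamma$ and put
\[
c=(1+\gamma_0)\norm{P^{-1}},\qquad\lambda=\frac{c^2\gamma^2}{\gamma^2-\gamma_0^2}.
\]
Take any $G^{\oplus N}$-signal and write $(a,b)=Pz'$. For $\Delta\in\B_{nN}$, replacing $z'$ by $P^{-1}(a,\Delta a)$ produces a solution of \eqref{loop} with $\Phi=\Phi_\Delta$. The replacement moves each of $u$ and $y$ by at most $\norm{P^{-1}}\norm{b-\Delta a}$. Therefore the original signal satisfies $\norm y\le\gamma_0\norm u+c\,d(a,b)$. Since $\gamma_0^2/\gamma^2+c^2/\lambda=1$, Cauchy--Schwarz and Lemma~\ref{lem:interp} give
\begin{equation}\label{each}
\norm y^2\le\gamma^2\norm u^2+\lambda\,d(a,b)^2\le\gamma^2\norm u^2-\lambda\sigma_H(z')
\end{equation}
for some $H\in\HH$ that depends on the signal.

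We now remove this dependence. The set $\HH$ is convex, and it is compact under pointwise convergence by Tychonoff's theorem. Take $k$ $G$-signals, and let $F_j(H)$ be the left side of \eqref{cert} for the $j$th one. Each $F_j$ is affine and continuous.

Suppose no $H$ makes all $F_j(H)\le0$. Then the compact convex set $\{(F_j(H))_j:H\in\HH\}$ can be strictly separated from the nonpositive orthant of $\R^k$. This gives weights $\nu_j\ge0$ with $\min_H\sum_j\nu_jF_j(H)>0$. The $F_j$ are bounded, so after perturbing and scaling we may take the $\nu_j$ to be positive integers. The list that contains the $j$th signal $\nu_j$ times then contradicts \eqref{each}.

So every finite set of $G$-signals has a common $H$. By compactness, one $H$ works for all of them, and $\gcert\le\gamma$.

If \eqref{cert} holds, setting $u=0$ gives \eqref{sep} with a fixed $H$ and $\varepsilon=1/\lambda$. Conversely, a fixed $H$ in \eqref{sep} gives (i) for every $G^{\oplus N}$ with the same $\varepsilon$. Then $\gnet<\infty$ by Theorem~\ref{thm:main}. This proves Theorem~\ref{thm:net}.

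The first inequality of Corollary~\ref{cor:gain} follows from $\gamma_*(G)=\sup_{g\in G}\gamma_*(\{g\})$. For the second, assume $\gamma_*(G)<\infty$. Let $z$ be the point of $G^{-1}$ corresponding to $g$, and put $(a,b)=Pz$. Consider any solution of the loop formed by $\{g\}^{\oplus N}$ and some $\Phi_\Delta$. Apply \eqref{compress} with $t=\sqrt N$, $Ex=N^{-1/2}(x,\dots,x)$, and $c=Eb$, and then \eqref{lip}:
\[
\sqrt N\,d(a,b)\le d\bigl((a,\dots,a),(b,\dots,b)\bigr)\le\sqrt2\,\norm P\norm u .
\]
Combining this with \eqref{basic} and \eqref{far},
\[
\norm y\le\norm u+\sqrt N\norm z\le\Bigl(1+\sqrt2\,\norm P\norm{P^{-1}}\bigl(1+\gamma_*(G)\bigr)\Bigr)\norm u .
\]
This bounds $\gnet(\{g\})$, which equals $\gcert(\{g\})$ by Theorem~\ref{thm:net}.\qed

\section{Proof of Theorem~\ref{thm:ext}}\label{app:ext}

Fix $T$, and let $\V$ be the scalar signal space with semi-inner product $\ip\cdot\cdot_T$. A multiplier is bounded in this seminorm, so it depends only on signal values up to time $T$. It is thus a matrix of size $T+1$ or, in continuous time, an operator on $L_2[0,T]$.

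\paragraph{Multipliers in cases (a)--(c).}
Let $\B_{k,l}$ consist of the linear maps with $\norm{\Delta a}_t\le\norm a_t$ for all $a$ and all $t$. These maps are causal. In (b) we also require them to be memoryless, and in (c) to be convolutions. Lemma~\ref{lem:series} applies in each case, so the class is closed and every multiplier satisfies $0\preceq H\preceq I$.

In (a) and (b), changing the sign of a signal on a measurable set of times is an involution in $\B_1$. It therefore preserves $\norm\cdot_H$. Hence $H$ commutes with multiplication by indicator functions, and so $H$ is multiplication by a weight $\omega$ with $0\le\omega\le1$. In (b), every such weight is a multiplier, which gives $\max_{H\in\HH}(-\sigma_H(z))=m_T(z)$.

In (a), the class also contains the delays. So $\omega(t+\tau)\le\omega(t)$ for each $\tau>0$ and almost every $t\le T-\tau$, and $\omega$ agrees almost everywhere with a nonincreasing function. The sets $\{\omega>\theta\}$, $0<\theta<1$, are then initial intervals, possibly empty. Integrating over $\theta$ shows that $H$ is an average of the zero form and the forms $\ip\cdot\cdot_t$, $t\le T$. All of these are multipliers. Thus $\max_{H\in\HH}(-\sigma_H(z))=\max\{0,m_T(z)\}$. Since $m_T(z)=0$ when $\norm z_T=0$, taking the positive part does not affect \eqref{margin}.

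In (c), let $S$ be the unit delay on $\R^{T+1}$. Then $H-S^{\mathsf T}HS\succeq0$, so $H-S^{\mathsf T}HS=\sum_jg_jg_j^{\mathsf T}$ for finitely many vectors $g_j$. Put $h_j(l)=g_j(T-l)$ for $0\le l\le T$, and $h_j(l)=0$ otherwise. Since $S^{T+1}=0$, telescoping gives
\[
\norm v_H^2=\sum_j\sum_{k=0}^T(g_j^{\mathsf T}S^kv)^2=\sum_j\sum_{k=0}^T\bigl((h_j*v)(T-k)\bigr)^2=\sum_j\norm{h_j*v}_T^2 .
\]
Conversely, each filter family allowed in (c) defines a multiplier, because scalar filters commute with every $\Delta$ in the class. Again $\max_{H\in\HH}(-\sigma_H(z))=m_T(z)$.

\paragraph{Equivalence in cases (a)--(c).}
We have shown that \eqref{margin} is statement (i) for all horizons, with a common $\varepsilon$. Each operator in the stated sets satisfies all the multiplier inequalities. In (a), this follows from the sector condition at the times $t\le T$. In (b), apply the sector condition to an input supported at one time. In (c), apply it to the inputs $h_j*\xi$. So \eqref{margin} implies uniform stability, by (i)$\implies$(ii).

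For the converse, write $P=(p_{ij})$. The condition $M_{22}=p_{12}^2-p_{22}^2\le0$ and the invertibility of $P$ give $p_{22}\ne0$ and $|p_{12}|\le|p_{22}|$. For $\Delta\in\B_n$ and $0<\theta<1$, the relation $\Phi_{\theta\Delta}$ is given by
\[
(p_{22}I-\theta p_{12}\Delta)\,y_2=(\theta p_{11}\Delta-p_{21}I)\,e_2 .
\]
The operator on the left is inverted by a Neumann series that converges in every $\norm\cdot_t$. So $\Phi_{\theta\Delta}$ is a causal linear operator in the sector, and it is memoryless or time-invariant whenever $\Delta$ is.

Restricting the infimum that defines $d$ to the maps $\theta\Delta$ does not change it. Uniform stability against these operators therefore gives \eqref{far} for every $T$, with the same $\gamma$. Lemma~\ref{lem:interp} then gives \eqref{margin}.

\paragraph{Case (d).}
A set of pairs $(v,w)\in\R^k\times\R^k$ is \emph{cyclically monotone} if $\sum_j(v_j-v_{\pi(j)})^{\mathsf T}w_j\ge0$ for every finite subset $\{(v_j,w_j)\}$ and every permutation $\pi$. We use three standard facts~\cite[\S24 and Cor.~31.5.1]{rock}:
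\begin{itemize}
\item A set is cyclically monotone exactly when it lies in the subdifferential graph of a closed proper convex function.
\item Such a graph has the form $\{(x+\delta(x),\,x-\delta(x)):x\in\R^k\}$ with $\delta$ nonexpansive.
\item For $k=1$, every monotone set is cyclically monotone.
\end{itemize}

Let $\B_k$ consist of the maps that apply, at each time, one nonexpansive $\delta:\R^k\to\R^k$ for which $\delta(0)=0$ and $\{(x+\delta(x),x-\delta(x)):x\in\R^k\}$ is cyclically monotone. For $k=1$, this allows every nonexpansive $\delta$ with $\delta(0)=0$. Choose $P$ so that $(a,b)=P(e_2,y_2)$ satisfies $a+b=\beta e_2-y_2$ and $a-b=y_2-\alpha e_2$. For $\Delta\in\B_1$, the relation $\Phi_\Delta$ is then the static map
\[
\phi(x)=\tfrac{\alpha+\beta}2\,x-\delta\bigl(\tfrac{\beta-\alpha}2\,x\bigr).
\]
These are exactly the nonlinearities in (d).

Next we identify $\HH$, following the classical argument; see~\cite{WB}. Write $\mathbf 1_s$ for the unit pulse at time $s$ and $\mathbf 1$ for the constant signal. Consider the signal pairs $(\mathbf 1_s,-\mathbf 1_t)$ with $s\ne t$, $(\mathbf 1,\mathbf 1_t)$, and $(\mathbf 1_s,\mathbf 1)$. The values of each pair, together with $(0,0)$, form a monotone set. So each pair has the form $(a+\Delta a,a-\Delta a)$ with $\Delta\in\B_1$. Testing a multiplier on these pairs shows that it is doubly hyperdominant.

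Conversely, border a doubly hyperdominant $H$ with one extra row and column so that all row and column sums vanish. The resulting matrix $\tilde H$ has nonpositive off-diagonal entries, so $I-\tilde H/c$ is doubly stochastic for large $c$. By Birkhoff's theorem, $\tilde H$ is a nonnegative combination of matrices $I-\Pi$, with $\Pi$ a permutation matrix. Assign the signal value $(0,0)$ to the extra index. The inequality associated with $I-\Pi$ is then a cyclic monotonicity inequality. Hence $\HH$ is the set of doubly hyperdominant matrices of norm at most one, and $\max_{H\in\HH}(-\sigma_H(z))=m_T(z)$.

It remains to check closure. Let $(a,b)$ be a network pair. Deleting the extra row and column of any $I-\Pi$ leaves a doubly hyperdominant matrix. By Lemma~\ref{lem:tellegen}, the points $(a(t)+b(t),\,a(t)-b(t))$, $t\le T$, together with $(0,0)$, therefore form a cyclically monotone set. By the first two facts above, some $\Delta$ in the class satisfies $b=\Delta a$ up to time $T$. So $d(a,b)=0$ and the class is closed. Applying Theorem~\ref{thm:main} for every $T$ proves (d).\qed

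\end{document}
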